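# A Frank-Wolfe Flow That Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistep Frank-Wolfe methods are built to follow the continuous-time Frank-Wolfe flow. We show that for strongly convex objectives with Lipschitz gradient, there may be no single flow to follow. On the $\ell_1$ ball of $\mathbb R^3$, one such objective has a continuum of trajectories from every starting point near the origin. For another, the Frank-Wolfe iterates, with ties broken by smallest index, have no limit as the discretization unit tends to zero.

We then determine the missing regularity. Suppose also that the Hessian has modulus of continuity $O(\omega)$, with $\omega$ concave. A uniformly convergent discretization exists on every compact convex set if and only if $\int_0^1 dr/\omega(r)=\infty$. In particular, a Hölder bound of exponent below one is insufficient for every method, already on the $3\times3$ nuclear norm ball. With an $M$-Lipschitz Hessian, following the flow on the $\ell_1$ ball takes $\exp(\Theta(M))$ evaluations in the worst case, for a suitable fixed condition number and accuracy. These bounds concern following the trajectory, not minimizing the objective.

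## 1 Introduction

Consider the problem
$$\underset{x\in\mathcal D}{\text{minimize}}\quad f(x),$$
with $\mathcal D\subset\mathbb R^n$ compact and convex. Write $\mathrm{LMO}(x)=\operatorname{argmin}_{s\in\mathcal D}\langle\nabla f(x),s\rangle$ for the linear minimization oracle. The Frank-Wolfe method iterates
$$s^{(k)}\in\mathrm{LMO}(x^{(k)}),\qquad x^{(k+1)}=x^{(k)}+\gamma^{(k)}(s^{(k)}-x^{(k)}).\tag{FW}$$
We work in a favorable class: $\mathcal F_L$ denotes the $1$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient.

**Continuous-time Frank-Wolfe.** The small-step model of (FW) is
$$\dot x(t)=\gamma(t)\,(s(t)-x(t)),\qquad s(t)\in\mathrm{LMO}(x(t)),\tag{FWFlow}$$
which goes back to Jaćimović and Geary (1999). Chen and Sun (2022) show that its objective error is $O(t^{-c})$ when $\gamma(t)=c/(c+t)$. They also find numerically that zig-zagging fades as the discretization unit $\Delta$ shrinks. Their sequel (2023) records that solutions exist. We ask whether solutions are unique, as they are for the gradient flow of any convex function.

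- (Positive result.) For $f\in\mathcal F_L$ the flow is unique in the plane. It is also unique on every polytope if $f$ is $C^2$.
- (Negative result.) On the $\ell_1$ ball of $\mathbb R^3$, some $f\in\mathcal F_L$ has a continuum of zig-zagging solutions from an open set of starting points. For another, (FW) with smallest-index tie-breaking has no limit as $\Delta\to0$.

The closest Frank-Wolfe counterexamples are those of Bolte, Combettes and Pauwels (2022). Their iterates fail to converge as $k\to\infty$, which requires several minimizers. Our minimizer is unique, and the failure occurs in bounded time. Nonuniqueness is also known for best-response dynamics in potential games, where the potential need not be convex or concave (Swenson, Murray and Kar, 2018).

**Multistep methods.** Chen and Sun (2022) propose Runge-Kutta schemes of order $p$, aiming at truncation error $O(\Delta^p)$. Their negative result covers schemes whose weights cannot cancel, with $\Delta$ fixed and $k\to\infty$. It leaves open how well the flow can be followed when $\Delta$ is refined or the scheme is redesigned. We give bounds for all methods that evaluate $f$ and its first two derivatives.

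- (Exact threshold.) Within $\mathcal F_L$, uniform convergence on general sets is possible exactly when the Hessian's modulus of continuity satisfies Osgood's condition. In that case (FW) already achieves it.
- (Cost.) With an $M$-Lipschitz Hessian, a fixed accuracy can require $\exp(\Omega(M))$ evaluations in dimension three, at any order $p$. (FW) needs only $\exp(O(M))$.

Our positive results on polytopes and general sets adapt known tools. These are a Lyapunov function for polyhedral reflection problems (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001) and an energy estimate for rate-independent systems (Mielke and Theil, 2004; Mielke and Rossi, 2007).

Our main contributions are the examples and lower bounds. They have precedents for other equations. Brokate, Krejčí and Schnabel (2004) show that uniqueness for a quasivariational inequality fails just below Lipschitz regularity. Bernard and el Kharroubi (1991) obtain nonuniqueness for oblique reflection. Amplification by an oscillating coefficient, which drives our examples, is familiar from Colombini, De Giorgi and Spagnolo (1979).

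## 2 Solutions of continuous time Frank-Wolfe

The substitution $1+\tau=(1+t/c)^c$ turns the flow with parameter $c$ into the flow with parameter $1$. We therefore take $c=1$, so that (FWFlow) reads
$$\frac{d}{dt}\big[(1+t)x(t)\big]=s(t)\in\mathrm{LMO}(x(t)).\tag{1}$$
A *solution* is a Lipschitz curve starting in $\mathcal D$ that satisfies (1) almost everywhere. Solutions exist for all time, since the LMO is bounded and upper semicontinuous with nonempty compact convex values (Aubin and Cellina, 1984, Chapter 2). They remain in $\mathcal D$ and have speed at most $d=\operatorname{diam}\mathcal D$.

Freezing $s(t)$ at an element of $\mathrm{LMO}(x(k\Delta))$ on each interval $[k\Delta,(k+1)\Delta)$ defines the Euler curve $x_\Delta$. Its grid values are the iterates of (FW) with $\gamma^{(k)}=\Delta/(1+(k+1)\Delta)$. Proofs are collected in the appendices.

**Proposition 2.1 (Uniqueness).** *Let $f\in\mathcal F_L$. Then (1) has exactly one solution from each starting point if (a) $n=2$, or (b) $\mathcal D$ is a polytope and $f\in C^2$.*

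### 2.1 Continuous time Frank-Wolfe can branch and zig-zag

Let $\mathcal B$ be the unit $\ell_1$ ball of $\mathbb R^3$, with vertices $\pm\mathbf e_i$. A single point at which the Hessian is undefined can destroy uniqueness.

**Proposition 2.2 (Branching).** *There are $L$ and $f\in\mathcal F_L$, infinitely differentiable except at one point, with the following property. From every starting point near the origin, the flow on $\mathcal B$ has a family of solutions $x_\lambda$, $0\le\lambda\le\lambda_0$, where $\lambda_0>0$.*

*They agree up to some time $t_*$ and have pairwise different objective values just after it. For $\lambda>0$, the point $s(t)$ alternates infinitely often between the edges $[\mathbf e_3,\mathbf e_1]$ and $[\mathbf e_3,\mathbf e_2]$ as $t\downarrow t_*$, with constant amplitude.*

*If $\mathcal B$ may be replaced by a linear image of itself, then $L$ can be arbitrarily close to $1$.*

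The discrete method need not select one branch.

**Proposition 2.3 (No continuous limit).** *There are $L$, $f\in\mathcal F_L$ and $\epsilon_0>0$ such that (FW) on $\mathcal B$, started at $0$ and breaking ties between vertices by smallest index, satisfies*
$$x_{1/N}(1)=\tfrac12\mathbf e_3\ \text{ for all odd }N,\qquad \big|x_{1/N}(1)-\tfrac12\mathbf e_3\big|\ge\epsilon_0\ \text{ for all large even }N.$$

## 3 Discretization methods

### 3.1 The family of methods

An *$N$-query method* chooses at most $N$ points of $\mathbb R^n$, adaptively and possibly at random. It receives $f$, $\nabla f$ and $\nabla^2f$ at each point, and then returns an estimate $\hat x$ of $x(1)$. It knows $\mathcal D$ and $x(0)$, and its computation is unlimited.

A $q$-stage explicit Runge-Kutta scheme is such a method with $N=q/\Delta$. The definition also covers linear multistep and adaptive schemes, and implicit schemes once the evaluations of the inner solver are counted.

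A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal F_L(\omega)$ consist of the $C^2$ members of $\mathcal F_L$ with
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(|x-y|).$$
Osgood's condition is
$$\int_0^1\frac{dr}{\omega(r)}=\infty.\tag{2}$$

### 3.2 Convergence behavior

**Proposition 3.1 (Positive result).** *Let $f\in\mathcal F_L(\omega)$, and let $\mathcal D$ be compact and convex with diameter $d>0$. Any solution $x$ and Euler curve $x_\Delta$ with the same starting point satisfy*
$$\int_{d\sqrt{3L\Delta}}^{|x(t)-x_\Delta(t)|}\frac{dr}{\omega(r)}\le d,\qquad 0\le t\le1.\tag{3}$$
*Under (2), the solution on $[0,1]$ is therefore unique, and $x_\Delta\to x$ uniformly over $f\in\mathcal F_L(\omega)$.*

**Proposition 3.2 (Negative result).** *Let $\omega$ be a modulus that violates (2). Let $\mathcal D$ be the unit nuclear norm ball of $\mathbb R^{3\times3}$, and let $x(0)=0$. There are $L,A,\epsilon_0>0$, depending only on $\omega$, such that:*

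*(a) Some $f\in\mathcal F_L(A\omega)$ has two solutions with different values of $x(1)$.*

*(b) For every $N$ and every $N$-query method, there is $f\in\mathcal F_L(A\omega)$, with a unique solution on $[0,1]$, for which $|\hat x-x(1)|\ge\epsilon_0$ with probability at least $1/3$.*

The error in (b) does not decrease with $N$. Thus a modulus behaving near zero like $r\log(1/r)$ is sufficient, while $r\log^2(1/r)$ and every $r^\alpha$ with $\alpha<1$ are not. In the classical theory of differential equations, (2) is imposed on the vector field. Here the field is typically discontinuous, and the condition falls on the second derivative of the objective.

## 4 The cost with a Lipschitz Hessian

For $\omega(r)=Mr$, inequality (3) gives
$$|x(1)-x_\Delta(1)|\le d\sqrt{3L\Delta}\,\exp(dM).\tag{4}$$
One might hope that a better integrator removes the exponential factor. None does.

**Proposition 4.1 (Exponential cost).** *Let $\mathcal D=\mathcal B$ and $x(0)=0$. There are absolute constants $L,M_0,c_0,\epsilon_0>0$ such that the following holds for all $M\ge M_0$.*

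*For every $N$-query method with $N\le\exp(c_0M)$, there is a $C^\infty$ function $f\in\mathcal F_L$ with $M$-Lipschitz Hessian for which $|\hat x-x(1)|\ge\epsilon_0$ with probability at least $1/3$. Conversely, $O(\exp(4M))$ steps of (FW) give error below $\epsilon_0$ on all such functions.*

Suppose, for example, that a $q$-stage scheme with $q\le\exp(c_0M)$ has error at most $\Gamma\Delta^p$ on this class whenever $1/\Delta$ is an integer. Then
$$\Gamma\ge\epsilon_0\lfloor \exp(c_0M)/q\rfloor^p.$$
Raising the order therefore cannot avoid an exponential number of evaluations.

## A Uniqueness of the flow

**Proof of Proposition 2.1.** Let $x,y$ be solutions with $x(t_0)=y(t_0)=\bar x$, with oracle outputs $s_x,s_y$. Put $w=x-y$. It suffices to prove that $w=0$ for a short time after $t_0$.

(a) The gap $G(x)=\max_{s\in\mathcal D}\langle\nabla f(x),x-s\rangle$ is Lipschitz on $\mathcal D$, and $\frac d{dt}f(x)=-G(x)/(1+t)$. If $\bar x$ is the minimizer, both solutions stay there.

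Otherwise $G>0$ near $\bar x$. Rotate so that nearby gradients are positive multiples of vectors $(m,1)$ with $|m|\le1$. Reparametrize each curve by $h=f(\bar x)-f$, so that $x'=(s_x-x)/G(x)$, and compare the curves at equal $h$.

Where $w\ne0$, strict convexity and $f(x)=f(y)$ give
$$m_xw_1+w_2>0>m_yw_1+w_2.$$
Hence $(m_x-m_y)w_1>0$ and $|w_2|\le|w_1|$. Adding the two oracle inequalities gives $(m_x-m_y)(s_x-s_y)_1\le0$, so $w_1(s_x-s_y)_1\le0$. Therefore
$$w_1w_1'=w_1\frac{(s_x-s_y)_1-w_1}{G(x)}+w_1(s_y-y)_1\Big(\frac1{G(x)}-\frac1{G(y)}\Big)\le Aw_1^2$$
for a constant $A$. By Gronwall's lemma the paths coincide. Their time parametrizations also coincide, because $d\log(1+t)=dh/G$.

(b) Change coordinates so that $\nabla^2f(\bar x)=I$. Let $\mathcal A$ be the set of unit vectors along differences of distinct vertices. Let $\mathcal W$ be the finite family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. Choose $\sigma\in(0,1]$ with $\operatorname{dist}(a,W)\ge\sigma$ whenever $W\in\mathcal W$ and $a\in\mathcal A\setminus W$. Define
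$$\theta_k=(\sigma/8)^{n-k},\qquad V(w)=\max_{W\in\mathcal W}\,(1+\theta_{\dim W}^2)\operatorname{dist}(w,W)^2.$$
By continuity of the Hessian, $g=\nabla f(x)-\nabla f(y)$ satisfies $|g-w|\le\theta_0|w|$ for a short time.

Suppose $w\ne0$ and $W$ attains the maximum. Let $k=\dim W<n$, and let $q\neq0$ be the projection of $w$ onto $W^\perp$. Comparing $W$ with $\{0\}$ gives $|w-q|\le\theta_k|q|$ and $|w|\le2|q|$. Thus
$$|g-q|\le3\theta_k|q|.$$
For $a\in\mathcal A\setminus W$, comparing $W$ with $W+\mathbb Ra$ gives
$$|\langle q,a\rangle|\ge\sigma\Big(\frac{\theta_{k+1}^2-\theta_k^2}{1+\theta_{k+1}^2}\Big)^{1/2}|q|\ge\frac{\sigma\theta_{k+1}}2|q|=4\theta_k|q|.$$
For $a\in W$ we have $\langle q,a\rangle=0$. So for every $a\in\mathcal A$, the inequality $\langle g,a\rangle\le0$ implies $\langle q,a\rangle\le0$.

Now $s_x-s_y$ is a convex combination of differences $v-v'$, with vertices $v\in\mathrm{LMO}(x)$ and $v'\in\mathrm{LMO}(y)$. Each satisfies $\langle g,v-v'\rangle\le0$. Consequently
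$$(1+t)\langle q,\dot w\rangle=\langle q,s_x-s_y\rangle-|q|^2\le0.$$
At almost every time, every active term of $V$ thus has nonpositive derivative. This also holds when $w=0$. Hence $V$ stays zero. ∎

## B Building objectives

The first lemma uses one coordinate as a clock. For a compact convex $C\subset\mathbb R^{n-1}$, let
$$\mathcal D_C=\operatorname{conv}\{\pm(1,v):v\in C\}.$$

**Lemma B.1 (Clock).** *Let $P(t,U)$ have a $B$-Lipschitz gradient and vanish outside $[-\frac12,3]\times\{|U|\le R\}$. Suppose $\|\nabla_U^2P\|\le\frac12$ almost everywhere. Define*
$$f(z,u)=\frac K2(z-2)^2+\frac12|u|^2+(1-z)^2P\Big(\frac z{1-z},\frac u{1-z}\Big),$$
*where the last term is $0$ for $z\ge1$. For $K$ large enough in terms of $B,R,C$, the following hold.*

*(i) The function $f$ is $\frac14$-strongly convex, with a gradient Lipschitz constant bounded in terms of $K,B,R$. If $\nabla^2P$ has modulus $\omega$, then $\nabla^2f$ has modulus $A_R\,\omega$.*

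*(ii) The solutions of (1) on $\mathcal D_C$ from $(z_0,u_0)$, $z_0<1$, are exactly the curves $x=(\tau,U(\tau))/(1+\tau)$, where $\tau=(t+z_0)/(1-z_0)$, $U$ starts at $u_0/(1-z_0)$, and*
$$\frac{dU}{d\tau}\in\operatorname*{argmin}_{v\in C}\ \langle U+\nabla_UP(\tau,U),\,v\rangle.\tag{5}$$
*From the origin we have $\tau=t$, and $x_\Delta$ corresponds to Euler's method for (5).*

*Proof.* Call the last term $Q$. It is supported in a fixed compact subset of $\{z<1\}$, where the change of variables is smooth. So $|\nabla Q|$ and $\|\nabla^2Q\|$ are at most some $B'=B'(B,R)$. Also $\nabla_u^2Q=\nabla_U^2P$. Almost everywhere,
$$f_{uu}\succeq\tfrac12I,\qquad f_{zz}\ge K-B',\qquad |f_{zu}|\le B'.$$
This gives $\nabla^2f\succeq\frac14I$ once $K\ge B'+4B'^2+\frac14$.

If $\nabla^2P$ has modulus $\omega$, compact support bounds the $C^2$ norm of $P$ by $O(\omega(1))$. The chain rule then gives $\nabla^2Q$ a modulus $O(\omega(O(r))+\omega(1)\min\{r,1\})$. This is $O(\omega(r))$ by concavity.

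On $\mathcal D_C$ we have $f_z\le B'-K$, while $f_u$ is bounded independently of $K$. For large $K$, therefore, $\langle\nabla f,(1,v)\rangle<0$ for all $v\in C$, and
$$\mathrm{LMO}=\{1\}\times\operatorname*{argmin}_{v\in C}\langle f_u,v\rangle.$$
Equation (1) is equivalent to $\frac d{d\tau}[(1+\tau)x]=s$, whose first coordinate gives $(1+\tau)z=\tau$. With $U=(1+\tau)u$ we have $f_u=(1-z)(U+\nabla_UP)$. This proves (ii), and the same computation applies when $s$ is frozen between grid points. ∎

We write $t$ for $\tau$ from now on, and call $U+\nabla_UP$ the *reduced gradient*. The flow and (FW) are invariant under invertible linear changes of variables and positive rescaling of $f$. We use this to place $f$ in some $\mathcal F_L$ on the desired set.

The second lemma confines a rapidly varying quadratic to a region small enough to control its Hessian. Fix smooth cutoffs with values in $[0,1]$:

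- $\chi(U)$ equals $1$ for $|U|\le1$ and $0$ for $|U|\ge2$.
- $\xi(t)$ equals $1$ on $[0,1]$ and has compact support in $(-\frac12,2)$.

Let $T:(t_0,2)\to(0,2]$ be smooth, with $t_0\ge0$. For a positive function $a$, write $g\prec a$ if $g$ is smooth and
$$|g^{(j)}|\le A\,aT^{-j}\qquad(0\le j\le3)$$
for a constant $A$. Such bounds multiply, by Leibniz's rule. If $T\prec T$ and $\dot\varphi=1/T$, every smooth periodic function of $\varphi$ is $\prec1$.

**Lemma B.2 (Localization).** *Suppose $T\prec T$, $E\prec\varepsilon$ and $b\prec\varepsilon T$, where $E(t)$ is a symmetric matrix and $b(t)$ a vector. Put*
$$P(t,U)=\xi(t)\,\chi(U/T)\,\big(\tfrac12\langle U,EU\rangle-\langle b,U\rangle\big).\tag{6}$$
*Then*
$$\|\nabla^jP\|\le A'\varepsilon T^{2-j}\quad(0\le j\le3),\qquad \|\nabla^2_UP\|\le A_0\big(\|E\|+|b|/T\big).$$
*Here $A'$ depends only on the cutoffs and the constants in the hypotheses, and $A_0$ only on $\chi$. For $t\le1$ and $|U|<T$, the reduced gradient is $(I+E)U-b$.*

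*If $T\to0$ as $t\downarrow t_0$ and $\varepsilon$ is bounded, the extension of $P$ by zero has Lipschitz gradient. If also $\varepsilon\to0$, the extension is $C^2$.*

*Proof.* On the support, $|U|\le2T$. There the derivatives of order $j$ of $\xi\chi(U/T)$ are $O(T^{-j})$, and those of the quadratic are $O(\varepsilon T^{2-j})$. Leibniz's rule gives the first bound, and differentiating only in $U$ gives the second. For $t\le1$ and $|U|<T$ both cutoffs equal $1$. The extension claims hold because the derivatives up to order one, respectively two, tend to zero uniformly as $t\downarrow t_0$, while the Hessian stays bounded. ∎

## C Branching on the $\ell_1$ ball

Fix $\delta\in(0,\frac14]$ with $3A_0\delta\le\frac14$, and take the triangle
$$C=\operatorname{conv}\{(\delta,1),(\delta,-1),(0,0)\}.$$
Identifying $\mathbf e_1,\mathbf e_2,\mathbf e_3$ with $(1,\delta,1),(1,\delta,-1),(1,0,0)$ identifies $\mathcal B$ with $\mathcal D_C$.

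Every $v\in C$ satisfies $v_1\ge\delta|v_2|$, so any motion of $U_2$ increases $U_1$. We will force $U_2$ to oscillate with amplitude proportional to $U_1$. Let $J$ be the matrix that swaps the two coordinates.

Choose smooth periodic functions $r,m:\mathbb R\to[-\delta,\delta]$ with a common period, both vanishing near $0$, such that $r$ is nonconstant and
$$mr'=-\delta|r'|.$$
For instance, move one function at a time: $m$ to $-\delta$, then $r$ up to $\delta$, then $m$ to $\delta$, then $r$ down to $0$, then $m$ to $0$. Define
$$\frac{\rho'}\rho=\frac{\delta|r'|}{1+mr},\quad\rho(0)=1,\qquad Z=\rho\,(1,r),\qquad a=\frac{m-r}{1-mr}.$$
Then $|a|\le3\delta$, and direct calculation gives
$$Z'=\frac{\rho}{1+mr}\,(\delta|r'|,\ r'),\qquad (I+aJ)Z=\rho\,\frac{1-r^2}{1-mr}\,(1,m).\tag{7}$$
Over each period, $\rho$ is multiplied by the same factor greater than $1$. Rescale the argument $\varphi$ so that the period equals the logarithm of this factor. The identities are unaffected, and $e^{-\varphi}Z(\varphi)$ is now periodic. Choose $\lambda_0>0$ with
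$$\lambda_0e^{-\varphi}\big(|Z|+|Z'|\big)\le\tfrac12\quad\text{for all }\varphi.$$

**Lemma C.1 (Growing solution).** *Let $\dot\varphi=1/T$, and define $P$ by (6) with $E=a(\varphi)J$ and $b=0$. Then $U=\lambda Z(\varphi(t))$ satisfies (5) at every $t\le1$ for which $0\le\lambda e^{\varphi}\le\lambda_0T$.*

*Proof.* We have $|U|\le T/2$ and $|\dot U|\le\frac12$. By (7), $\dot U$ lies on one of the two edges of $C$ through $0$, and the reduced gradient is a nonnegative multiple of $(1,m)$. This functional is nonnegative on $C$, since $|m|\le\delta$. It vanishes at $\dot U$, since $\delta|r'|+mr'=0$. ∎

**Proof of Proposition 2.2.** Take $T=t$ and $\varphi=\log t$ in Lemma C.1. By Lemma B.2, the extension of $P$ by zero has Lipschitz gradient and $\|\nabla_U^2P\|\le\frac14$. It is smooth except at $(0,0)$. All the curves $\lambda Z(\log t)$, $0\le\lambda\le\lambda_0$, solve (5) on $[0,1]$ from $U(0)=0$.

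We now steer an open set of starting points into this singularity. Let $v_0=(\delta/2,0)$, and let $r_0>0$ be its distance from the boundary of $C$. Let $\beta$ be smooth with values in $[0,1]$, equal to $1$ for $t\le\frac12$ and to $0$ for $t\ge1$. Set $\bar U(t)=v_0\int_0^t\beta$ and
$$\tilde P(t,U)=P\big(t-1,\,U-\bar U(t)\big)-\tilde\xi(t)\,\chi(U/R)\,\langle\bar U(t),U\rangle.$$
Here $\tilde\xi$ is a smooth cutoff equal to $1$ on $[-\frac14,2]$ and supported in $[-\frac12,3]$. The second term has $U$-Hessian $O(1/R)$. So Lemma B.1 applies for large $R$, with support radius $2R$.

Put $W=U-\bar U$. Solutions starting near $(t,U)=(0,0)$ satisfy $|U|<R$ until time $2$, so their reduced gradient is $W+\nabla_UP(t-1,W)$. For $t\le1$ this equals $W$, and
$$\langle W,\dot W\rangle=\min_{v\in C}\langle W,v-\beta v_0\rangle\le0.$$
For $t\le\frac12$ the minimum is at most $-r_0|W|$. Every solution starting close enough to the origin therefore has $W=0$ on $[\frac12,1]$.

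On $(1,2]$ it can continue as $W=\lambda Z(\log(t-1))$, for any $\lambda\in[0,\lambda_0]$. The objective then depends on $\lambda$ only through the term
$$\tfrac12(1-z)^2\lambda^2\langle Z,(I+aJ)Z\rangle,$$
which is strictly increasing in $\lambda$. The velocity $\dot U=\lambda e^{-\varphi}Z'(\varphi)$ is periodic in $\varphi=\log(t-1)$. By (7), for $\lambda>0$ it moves along both edges in each period.

Finally, small $\delta$ and large $R$ make $\|\nabla_U^2\tilde P\|$ arbitrarily small. In the coordinates $(\sqrt K z,u)$, the Hessian of $f$ differs from $\operatorname{diag}(1,I+\nabla_U^2\tilde P)$ by $O(K^{-1/2})$. Taking $K$ large proves the last claim. ∎

**Proof of Proposition 2.3.** Put $T=t-\frac12$ and $\Lambda=1+\delta^2$. In this proof, take
$$a=3\delta\sin(2\pi\log_\Lambda T)\qquad(T>0).$$
Let $T_j=\Lambda^j$ for $j\in\mathbb Z$. There is $\kappa\in(0,1]$ such that each period $[T_j,T_{j+1}]$ contains two intervals of length $\kappa T_j$, one with $a\ge2\delta$ and one with $a\le-2\delta$. Put $\alpha=\delta\kappa/8$.

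Let $P$ be the function (6) with $E=aJ$ and $b=0$, extended by zero, plus
$$\eta\,\xi(t)\,(t-\tfrac12)^2\chi(U)\,U_1.$$
Choose $\eta\in(0,\alpha/4]$ small enough for Lemma B.1 to apply. Consider Euler's method for (5) with $\Delta=1/N$.

At $U=0$ the reduced gradient is $(\eta T^2,0)$. Its only minimizer over $C$ is $0$, unless $t=\frac12$. For odd $N$ the grid misses $\frac12$, so $U\equiv0$. For even $N$ the tie at $t=\frac12$ selects $(\delta,1)$. Since $U_1$ never decreases, $U_1\ge\delta\Delta$ after that step.

Regard $U$ as a function of $T$. For even $N$ we claim that
$$U_1(T_j)\ge\alpha T_j\qquad\text{whenever }4\Delta/\kappa\le T_j\le\tfrac12.\tag{8}$$
The first such $T_j$ is at most $8\Delta/\kappa$, so (8) holds there.

Suppose (8) holds at $T_j$ and fails at $T_{j+1}\le\frac12$. Throughout that period,
$$\alpha T_j\le U_1<2\alpha T_j,\qquad |U|\le2U_1/\delta<T,\qquad \eta T^2\le U_1/4.$$
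The reduced gradient is therefore $p=(U_1+aU_2+\eta T^2,\ U_2+aU_1)$.

Each of the two intervals contains whole steps of total length at least $\kappa T_j/2$. If all these steps selected a nonzero vertex, $U_1$ would increase by at least $\delta\kappa T_j/2=4\alpha T_j$, which is impossible. So each interval contains a step that selects $0$.

If $a\ge2\delta$ and $U_2\ge-\delta U_1/2$, then
$$\langle p,(\delta,-1)\rangle=\delta(U_1+\eta T^2)-aU_1-(1-\delta a)U_2\le\delta U_1\big(\tfrac54-2+\tfrac12\big)<0.$$
A step that selects $0$ in the first interval must therefore have $U_2<-\delta U_1/2$. By symmetry, one in the second interval has $U_2>\delta U_1/2$.

Thus $U_2$ varies by at least $\delta U_1(T_j)$ during the period. This forces $U_1(T_{j+1})\ge\Lambda U_1(T_j)\ge\alpha T_{j+1}$, a contradiction. Hence (8) holds.

Some $T_j$ lies in $[\frac14,\frac12]$. So for all large even $N$ we have $U_1\ge\alpha/4$ at $t=1$. ∎

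## D Positive discretization result

**Proof of Proposition 3.1.** Put $y=x_\Delta$, $w=x-y$, $g=\nabla f(x)-\nabla f(y)$ and $V=\langle g,w\rangle\ge|w|^2$.

Within a step, $y$ moves by at most $d\Delta$. Its frozen oracle output $s_y$ therefore minimizes $\langle\nabla f(y),\cdot\rangle$ over $\mathcal D$ up to an error $\eta^2:=Ld^2\Delta$. It follows that
$$\langle g,\dot w\rangle=\frac{\langle g,s_x-s_y\rangle-V}{1+t}\le\eta^2.$$
Both $\nabla^2f(x)w$ and $\nabla^2f(y)w$ lie within $|w|\,\omega(|w|)$ of $g$. Hence, almost everywhere,
$$\dot V=\langle g,\dot w\rangle+\langle\nabla^2f(x)w,\dot x\rangle-\langle\nabla^2f(y)w,\dot y\rangle\le2\eta^2+2d\,|w|\,\omega(|w|).$$
Define $r>0$ on $[0,1]$ by $r^2=V+(3-2t)\eta^2$. Then
$$r\ge|w|,\qquad r(0)=d\sqrt{3L\Delta},\qquad \dot r\le d\,\omega(r).$$
Integration gives (3). Under (2), inequality (3) forces the error to zero at a rate depending only on $L,d,\omega$. Every solution is then the limit of the same Euler curves, which proves uniqueness. ∎

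## E Negative discretization result

The triangle of Appendix C needed Hessian oscillations of fixed size. Near the apex of a round cone, the oracle output can rotate continuously along arbitrarily small circles. This allows the oscillations to vanish.

**Proof of Proposition 3.2.**

*Step 1: the set.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $C=\{(h,w):|w|\le h\le1\}$. The map
$$(z,h,w)\mapsto\operatorname{diag}\left(\frac12\begin{pmatrix}h+\operatorname{Re}w&\operatorname{Im}w\\ \operatorname{Im}w&h-\operatorname{Re}w\end{pmatrix},\ z-h\right)$$
is a linear bijection onto the space $\mathcal V$ of symmetric matrices with this block pattern. It sends $\{1\}\times C$ to the positive semidefinite matrices of trace one in $\mathcal V$. By the spectral theorem, it sends $\mathcal D_C$ to $\mathcal D\cap\mathcal V$.

The orthogonal projection $\Pi$ onto $\mathcal V$ averages over transposition and conjugation by $\operatorname{diag}(1,1,-1)$. So it maps $\mathcal D$ into itself. Extend an objective on $\mathcal V$ by
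$$X\mapsto f(\Pi X)+\tfrac12\|X-\Pi X\|_F^2.$$
This preserves strong convexity and the regularity of $f$. At points of $\mathcal V$ the gradient lies in $\mathcal V$, so its linear minima over $\mathcal D$ and $\mathcal D\cap\mathcal V$ agree. Every solution on $\mathcal D_C$ thus gives a solution on $\mathcal D$.

*Step 2: the scale.* Let $\bar\omega(r)=\int\omega(rs)\psi(s)\,ds$, where $\psi$ is a smooth probability density supported in $[\frac12,1]$. Then $\bar\omega$ is nondecreasing and smooth for $r>0$, with
$$\omega/2\le\bar\omega\le\omega,\qquad |\bar\omega^{(j)}(r)|=O\big(\bar\omega(r)r^{-j}\big).$$
Since (2) fails, for $\sigma>0$ we may define $T(t)$ and $\varepsilon(t)$ on $(0,2]$ by
$$\int_0^{T}\frac{15\,dr}{\sigma\bar\omega(r)}=t,\qquad\varepsilon=\sigma\bar\omega(T).$$
Thus $\dot T=\varepsilon/15$, and $T\le\varepsilon$ because $\varepsilon$ is nondecreasing. Both functions tend to zero as $t\downarrow0$, and uniformly as $\sigma\to0$.

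Take $\sigma$ small enough that $\varepsilon\le\frac1{12}$. The chain rule gives $T\prec T$ and $\varepsilon\prec\varepsilon$, with constants independent of $\sigma$.

*Step 3: two curves.* Let $\dot\varphi=1/T$, $\zeta=e^{i\varphi}$ and $\rho=T^5$. Then $3\dot\rho=\varepsilon T^4=\varepsilon\rho\dot\varphi$. Define
$$U^1(t)=\int_0^tT^2\,(1,-\zeta),\qquad Y=\rho\,\big(1,(1+i\varepsilon)\zeta\big),\qquad U^0=U^1-Y.$$
Both $U^0$ and $U^1$ start at $0$, are $\prec T^2$, and have norm at most $4T^2<T$.

Clearly $\dot U^1\in C$. Differentiation gives
$$\dot U^0=\big(T^2-\dot\rho,\ -\zeta\,[\,T^2-2\dot\rho+iH\,]\big),\qquad H=T^4+\frac d{dt}(\rho\varepsilon).$$
Since $H=T^4(1+O(\varepsilon))$, we have $|H|\le2T^4$ for small $\sigma$. Using $3\dot\rho\le T^2$ and $T\le\varepsilon\le\frac1{12}$, we obtain
$$(T^2-\dot\rho)^2-(T^2-2\dot\rho)^2=\dot\rho\,(2T^2-3\dot\rho)\ge\frac{\varepsilon T^6}3\ge4T^8\ge H^2.$$
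Also $0\le T^2-\dot\rho\le1$. So $\dot U^0\in C$.

*Step 4: the objective.* Define the symmetric real-linear map $E$ and the vector $b$ by
$$E(h,w)=\Big(0,\ \frac{-i\varepsilon\zeta^2}{1-i\varepsilon}\,\bar w\Big),\qquad b=(I+E)U^0.$$
Then $E\prec\varepsilon$ and $b\prec T^2\le\varepsilon T$. Let $P$ be given by (6) and extended by zero. By Lemma B.2 it is $C^2$, and $\|\nabla_U^2P\|\le\frac12$ for small $\sigma$. Fix such a $\sigma$.

Along $U^0$ the reduced gradient vanishes, so every velocity in $C$ is allowed. Along $U^1$ it equals
$$(I+E)Y=\rho\,(1,\zeta).$$
This functional is nonnegative on $C$ and vanishes at $\dot U^1$. Both curves therefore solve (5) on $[0,1]$. Their endpoints differ by $Y(1)\ne0$.

*Step 5: the modulus.* Lemma B.2 gives
$$\|\nabla^2P\|=O(\omega(T)),\qquad\|\nabla^3P\|=O(\omega(T)/T).$$
Extend $T$ by constants outside $(0,2)$; it is $1$-Lipschitz. Take two points at distance $r$.

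If $T\le2r$ at both, their Hessians are $O(\omega(r))$. Otherwise $T\ge r$ along the segment joining them. Concavity then bounds the third derivative there by $O(\omega(r)/r)$. In both cases the Hessians differ by $O(\omega(r))$. Lemma B.1 and Step 1 now prove (a).

*Step 6: hiding the choice of branch.* Let $\theta_0$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $0<\ell<T(1)$, put $\theta=\theta_0(T/\ell)$. Then $\theta\prec1$, uniformly in $\ell$.

For $k=0,1$, define $P^k_\ell$ by (6), with $E$ and $b$ replaced by
$$\theta E\qquad\text{and}\qquad\theta b+(1-\theta)U^k.$$
The derivative bounds in Steps 4 and 5 hold uniformly in $\ell$ and $k$. We may therefore use common constants $K,L,A$ for $f$ and all the resulting objectives $f^k_\ell$.

Along $U^k$ the reduced gradient is merely multiplied by $\theta\ge0$, so $U^k$ remains a solution for $P^k_\ell$.

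Where $T<\ell/2$, the new matrix is zero and the new vector is $U^k\prec T^2$. Lemma B.2, with $T$ in place of $\varepsilon$, bounds the third derivatives there. They are also bounded where $T\ge\ell/2$. Thus $f^k_\ell$ has a Lipschitz Hessian, with a constant depending on $\ell$. By Proposition 3.1, its solution is unique.

The functions $f^0_\ell$ and $f^1_\ell$ agree with $f$ to second order outside the open slab corresponding to $0<T<\ell$. These slabs decrease to the empty set as $\ell\downarrow0$.

Run the given method on $f$. For small $\ell$, it avoids the slab with probability at least $2/3$. On that event, using the same randomness, it returns the same estimate for $f^0_\ell$ and $f^1_\ell$.

Let $2\epsilon_0$ be the distance between their endpoints, which is independent of $\ell$ and of the method. The common estimate is at least $\epsilon_0$ from one of them. For one of the two objectives, this happens with probability at least $1/3$. ∎

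## F Exponential cost

**Proof of Proposition 4.1.** The upper bound is (4) with $d=2$. For the lower bound, we hide a very small displacement and amplify it using Lemma C.1. We use the triangle $C$ and the functions $a,Z$ of that lemma.

*The amplifier.* Fix a smooth $\Theta$ with $\Theta(s)=1$ for $s\le0$, $\Theta(s)=s$ for $s\ge2$, and $0\le\Theta'\le1$. For large $\nu\ge8$, put
$$T(t)=\frac1\nu\,\Theta\big(\nu(t-\tfrac34)\big),\qquad\varphi(t)=\int_{1/2}^t\frac{ds}{T(s)}.$$
Then $T\prec T$ uniformly in $\nu$, and
$$T\ge1/\nu,\qquad T(1)=\tfrac14,\qquad\varphi(1)\ge\nu/4.$$
The ratio $e^\varphi/T$ is nondecreasing, because $\dot T\le1$.

Let $P_0$ be as in Lemma C.1 for $t\in(\frac12,2)$, and zero otherwise. It is $C^\infty$, since $a$ vanishes near $0$. By Lemma B.2, its second derivatives are $O(1)$ and its third derivatives are $O(\nu)$. The curve $U\equiv0$ solves (5).

*The hidden displacement.* Put
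$$\lambda=\tfrac14\lambda_0e^{-\varphi(1)},\qquad\ell=\lambda^{1/3}\le e^{-\nu/12},\qquad S=\lfloor1/(2\ell)\rfloor.$$
Fix a smooth bump $g$, compactly supported in $(0,1)$, that rises monotonically to $1$ and then falls monotonically to $0$. For $1\le j\le S$, define
$$b_j(t)=\ell^3g(t/\ell-j+1),\qquad P_j=P_0-b_j(t)\,\chi(U)\,U_1.$$
The added terms have uniformly bounded derivatives through order three, and $U$-Hessians of size $O(\ell^3)$. Their time supports are disjoint subsets of $(0,\frac12)$.

Lemma B.1, with one common $K$, yields $C^\infty$ objectives $f_0,\dots,f_S\in\mathcal F_L$ on $\mathcal B$. Their Hessians are $A_1\nu$-Lipschitz, where $L$ and $A_1$ are absolute constants. Their flows are unique by Proposition 3.1.

For $j\ge1$, the solution on $[0,\frac12]$ is
$$U(t)=\Big(\max_{s\le t}b_j(s),\ 0\Big).$$
Indeed, until $b_j$ peaks, the reduced gradient is zero and $\dot U\in[0,O(\ell^2)]\times\{0\}\subset C$. Afterwards the reduced gradient is $(\lambda-b_j,0)$, so $\dot U=0$ is optimal.

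Thus $U(\frac12)=\lambda Z(0)$. On $[\frac12,1]$ we have $\lambda e^\varphi/T\le\lambda_0$, since this ratio is nondecreasing and equals $\lambda_0$ at $t=1$. By Lemma C.1, the solution continues as $\lambda Z(\varphi(t))$. Hence
$$|U(1)|\ge\tfrac14\lambda_0\min_\varphi e^{-\varphi}|Z(\varphi)|>0.$$
The endpoints for $f_j$ and $f_0$ are therefore at distance at least $2\epsilon_0$, for an absolute constant $\epsilon_0$.

*Counting queries.* The functions $f_j-f_0$ are supported in disjoint slabs. Run a method with $N\le S/3$ queries on $f_0$. Some slab $j$ is queried with probability at most $N/S\le1/3$.

With probability at least $2/3$, the runs on $f_0$ and $f_j$ with the same randomness therefore coincide. For one of these two objectives, the error is at least $\epsilon_0$ with probability at least $1/3$.

Finally, take $\nu=M/A_1$. For large $M$ we have $S/3\ge e^{\nu/24}$, which proves the claim with $c_0=1/(24A_1)$. ∎
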